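# Positions Alone Determine the Graph: Reconstructing Sparse Random Graphs From the Distances Along Random Walks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A random-walk Transformer describes a node by walks that start there, and it tags each step with the shortest-path distance to the start. Existing reconstruction guarantees for such inputs assume that a node can be recognized when it is visited again. What survives if it cannot? We prove that typically the whole graph does. For any bounded degree sequence with minimum degree at least three, almost every graph is determined by the distance sequences of the walks of length $O(\log n)$ from any one of its nodes. No other rooted graph on at most $n$ nodes produces the same set of sequences, and polynomially many random walks suffice to rebuild the graph exactly in polynomial time. The decoder sees no identifiers, features, or degrees, and it ignores how often each sequence occurs. The proof shows that rare edges between nodes equidistant from the root combine into short addresses for individual nodes.

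## 1 Introduction

Random walks let a sequence model read graphs of any size. Tang and Chen [18] build a pre-trained graph Transformer on this idea. Each node is represented by $k$ independent walks of length $\ell$, and the position of a token is its shortest-path (SP) distance to the root. They justify the design with a theorem stating that the walks and positions reconstruct a ball around the root.

Their argument matches different occurrences of the same node. The model, however, receives only features and positions, and the features may all coincide. Without node identities, a walk is just a string of steps that go up, go down, or stay level. We ask whether these strings still describe the graph. A satisfactory answer should meet four requirements.

- **R1:** Only positions are used. Repeated visits are not marked, even within one walk.
- **R2:** The walks from one node suffice, whichever node it is.
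- **R3:** The walk length is of the order of the diameter, and the number of walks and the running time are polynomial.
- **R4:** The whole graph is recovered exactly and is distinguished from every competitor of the same size.

There are reasons to expect failure. On a random regular graph, the positions follow those of a walk on a tree for most of the way out from the root. Almost all nodes then lie in a few levels, so each common position is shared by a linear number of nodes. There are also regular graphs on which the task is impossible [2].

We show that all four requirements can nevertheless be met on almost every graph with prescribed degrees between $3$ and a constant. This includes random regular graphs, where message passing without features distinguishes no two nodes. The paper makes three contributions.

- We give a deterministic condition under which the *set* of position sequences identifies a rooted graph, together with a decoder (Theorem 4.2).
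- We prove that a random graph satisfies the condition at all roots simultaneously, with sequences of logarithmic length (Theorem 4.3).
- We deduce exact reconstruction from polynomially many walks, and a polynomial-time kernel that is complete at almost every graph (Theorem 4.4 and Corollary 4.5). The walk length is optimal up to a constant factor.

## 2 Related work

Two lines of work are closest. The first studies walks in which nodes can be recognized. Micali and Zhu [16] reconstruct a ball from anonymous walks, which record when a node is revisited. Kim et al. [10] prove universality for such records at walk lengths governed by the cover time. Tichelman et al. [19] obtain universality at length $n$ with a model that keeps a state for each node. The theorem of Tang and Chen [18] also belongs here. None of these results meets R1, and we use none of them.

The second line studies what can be observed from one node. Benjamini et al. [2] recover spectral information from return times and show that return times do not determine a graph in general. Fuhlbrück et al. [8] call a node *decisive* if its walk counts identify the rooted graph among connected graphs of the same order. They show that every node of almost every dense graph is decisive, assuming two spectral conjectures. Theorem 4.4 gives an unconditional statement of this kind for SP positions on sparse graphs, with an efficient decoder. Appendix A discusses further connections and the sources of our tools.

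## 3 Methodology

Let $G=(V,E)$ be a connected simple graph with $n$ nodes and SP distance $\psi$. Fix a root $o$ and call $h(v)=\psi(o,v)$ the *level* of $v$. A step is *up*, *down*, or *flat* if it changes the level by $1$, $-1$, or $0$.

### 3.1 Profile representation of a node

The *profile* of a walk $o=v_0,v_1,\dots,v_t$ is $w=(h(v_0),\dots,h(v_t))$, and its length is $|w|=t$. We represent the root by the set

$$\mathcal L_\ell(G,o)=\{\text{profiles of walks from } o \text{ of length at most } \ell\}.$$

This set has fewer than $3^{\ell+1}$ elements.

### 3.2 Landmarks

Let $\mathrm{End}(w)$ be the set of final nodes of the walks from $o$ with profile $w$. If $\mathrm{End}(w)=\{v\}$, we call $w$ an *address* of $v$. Given a length $L$, a *landmark* is a node with an address of length at most $L$. We write $S$ for the set of landmarks. It always contains $o$.

Informally, landmarks arise as follows. From an addressed node, go down some levels, go up some levels, and take one flat step. The climb spreads over many nodes, but flat edges are rare below the bulk of the graph. If exactly one is available, the walk is again at a single node. Each level offers a separate chance for this to happen, so addresses multiply like a supercritical branching process.

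### 3.3 Decoder

The decoder receives $\mathcal L_{4L}(G,o)$ and integers $L$ and $K$.

**Step 1: distances between profiles.** For $w,w'\in\mathcal L_L$, let $\delta(w,w')$ be the least $t\ge0$ such that some profile of length $|w|+t+|w'|$ begins with $w$ and ends with the reverse of $w'$.

**Step 2: landmarks.** Keep $w$ if $\delta(w_1,w_2)\le\delta(w_1,w)+\delta(w,w_2)$ for all $w_1,w_2\in\mathcal L_L$. Identify kept profiles at distance zero. Treat the resulting metric space as $(S,\psi)$.

**Step 3: nodes.** For all $a,b\in S$ and integers $\alpha,\beta\in[0,K]$ with $\alpha+\beta=\psi(a,b)$, define

$$\gamma(s)=\max\{\psi(a,s)-\alpha,\ \psi(b,s)-\beta\},\qquad s\in S.$$

Accept $\gamma$ if $\gamma(s)+\gamma(s')\ge\psi(s,s')$ for all $s,s'\in S$ within distance $9K$ of $a$. The output nodes are the distinct functions $\min\{\gamma,6K\}$ with $\gamma$ accepted.

**Step 4: edges.** Join two output nodes if their distance in the maximum norm is $1$. The output root is the function that vanishes at $o$.

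## 4 Theoretical analysis

The decoder succeeds when every node lies between two nearby landmarks. We state the results here and prove them in Appendix B.

**Definition 4.1.** A set $S\subseteq V$ is *$K$-flanking* if each $v\in V$ has nodes $a_v,b_v\in S$ within distance $K$ with the following property. For every $u$ with $\psi(u,v)\le10K$, there is $s\in\{a_v,b_v\}$ such that every shortest path from $u$ to $s$ passes through $v$. For $v\in S$ we take $a_v=b_v=v$.

**Theorem 4.2.** Suppose that the landmarks for length $L$ are $K$-flanking, where $K\ge2$. Then:

(a) The decoder outputs a rooted graph isomorphic to $(G,o)$, in time polynomial in $3^L$ and $K$.

(b) Every rooted graph $(G',o')$ with at most $n$ nodes and $\mathcal L_{4L}(G',o')=\mathcal L_{4L}(G,o)$ is isomorphic to $(G,o)$.

From now on, fix $\Delta\ge3$. Let $d_1,\dots,d_n\in\{3,\dots,\Delta\}$ have an even sum, and let $G$ be uniformly random among the simple graphs with these degrees. All estimates are uniform in the degree sequence.

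**Theorem 4.3.** There is a constant $C=C(\Delta)$ such that the following holds for $L=\lceil C\log n\rceil$ and $K=\lfloor(\log_\Delta n)/1000\rfloor$. With probability $1-O(n^{-1/2})$, the graph $G$ is connected and, for every root, the landmarks are $K$-flanking.

Our main result combines the two theorems. It applies to the biased walks used in [18]. After a step from $u$ to $v$, such a walk gives weight $1/p$ to $u$, weight $1$ to common neighbors of $u$ and $v$, and weight $1/q$ to the other neighbors of $v$. Its first step is uniform.

**Theorem 4.4.** Fix $p,q>0$. There are $\ell=O(\log n)$ and $k=n^{O(1)}$ such that, with probability $1-O(n^{-1/2})$, every node $o$ of $G$ has the following properties.

(a) Up to isomorphism, $(G,o)$ is the only rooted graph with at most $n$ nodes whose profile set is $\mathcal L_\ell(G,o)$.

(b) Given $n$, $\Delta$, and the profiles of $k$ independent walks of length $\ell$ from $o$, a polynomial-time algorithm outputs $(G,o)$ up to isomorphism with probability at least $1-1/n$.

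(c) If the tokens also carry arbitrary node and edge features, the algorithm places all features correctly with the same probability.

The competitor in (a) may have any degrees. The algorithm in (b) does not need to know $p$, $q$, or the degree sequence.

**Corollary 4.5.** The function $|\mathcal L_\ell(G_1,o_1)\cap\mathcal L_\ell(G_2,o_2)|$ is a positive semidefinite kernel on rooted graphs with at most $n$ nodes, computable in polynomial time. With probability $1-O(n^{-1/2})$, for every root $o$, its feature map separates $(G,o)$ from every non-isomorphic rooted graph in this class.

The theorem cannot hold for all graphs. Following [2, Example 2], take a tree whose internal nodes have degree $d$ and whose leaves lie on one level, and add any $(d-1)$-regular graph on the leaves. The profile set does not depend on the added graph. Some lower bound on the degrees is also needed: if two non-root leaves share a neighbor, deleting one changes no profile.

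## 5 Conclusions

On almost every graph with bounded degrees of at least three, SP positions are a lossless encoding. The walks of a single node determine all edges, including the most distant ones, and no node has to be recognized twice.

**Limitations.** The results are asymptotic, and the exponent in $k$ is large. Appendix C gives the lower bound $k=\Omega(n)$ at logarithmic length, and we do not determine the optimal exponent. We analyze the information in the input and an explicit decoder. We make no claim that training finds this decoder.

**Broader impacts.** Removing identifiers and features from walk records does not, in principle, conceal the network that produced them.

# Appendix

## A More related work

**Distances as invariants.** Sphere sizes distinguish the nodes of a random regular graph [5], and distance encodings distinguish most pairs of regular graphs [11]. These results do not recover a graph from one node's invariant. Li et al. [12] study the Terwilliger algebra of a rooted tree and ask when the standard module recognizes a graph (their Problem 3). That module determines $n$. It also determines the profile set, because a sequence is a profile exactly when the corresponding product of level projections and adjacency matrices is nonzero. Hence the module recognizes every graph covered by Theorem 4.4(a).

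**Reconstruction with labels.** Several works recover graphs from distances or hitting data among named nodes [1, 3, 14]. Nguyen [17] shows that a walk observed through $m$ random colors reconstructs an arbitrary graph with probability tending to one if and only if $m/n^{4/3}\to\infty$. We have no added labels and treat typical graphs.

**Tools.** Addresses are analogous to synchronizing words of automata and to the markers used in scenery reconstruction [15]. Step 3 is a local use of the tight span of a metric [7]. The bound of one cycle per small ball is standard [13], and Lemma B.3(b) uses the diameter argument of [6].

## B Proofs for Section 4

### B.1 Proof of Theorem 4.2

**Lemma B.1.** Let $S$ be $K$-flanking with $K\ge2$, and let $u\ne v$. There are $s\in\{a_u,b_u\}$ and $s'\in\{a_v,b_v\}$ with

$$\psi(s,s')\ge\psi(s,u)+\min\{\psi(u,v),2\}+\psi(v,s').\tag{1}$$

If $uv$ is an edge, they can be chosen so that every shortest path from $s$ to $s'$ traverses it from $u$ to $v$.

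*Proof.* If $\psi(u,v)>5K$, any choice gives $\psi(s,s')-\psi(s,u)-\psi(v,s')\ge\psi(u,v)-4K\ge2$.

Otherwise choose $s'$ so that all shortest paths from $u$ to $s'$ pass through $v$. Since $\psi(s',u)\le6K$, we can choose $s$ so that all shortest paths from $s'$ to $s$ pass through $u$. Every shortest path from $s$ to $s'$ then visits $u$ and later $v$. Both claims follow. ∎

*Proof of Theorem 4.2(a).* We check the four steps.

**Step 1.** Only the root has level $0$. So a walk whose profile ends with the reverse of $w'$ ends at $o$, and this final part starts in $\mathrm{End}(w')$. Conversely, any walk from $\mathrm{End}(w)$ to $\mathrm{End}(w')$ extends to a walk of the required form. Thus $\delta(w,w')$ is the distance between these two sets. It is at most $|w|+|w'|\le2L$, so $\mathcal L_{4L}$ determines it. This holds in every rooted graph.

**Step 2.** If $\mathrm{End}(w)$ is a singleton, $w$ is kept by the triangle inequality. If it contains distinct nodes $u$ and $v$, let $w_1,w_2$ be addresses of the nodes $s,s'$ in Lemma B.1. By (1), $w$ is rejected. The step therefore recovers $(S,\psi)$.

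**Step 3.** Define $\Psi_v(s)=\min\{\psi(v,s),6K\}$ for $s\in S$. Given $(a,b,\alpha,\beta)$, let $v$ be a node at distance $\alpha$ from $a$ on a shortest path to $b$. The triangle inequality gives $\gamma\le\psi(v,\cdot)$.

Suppose that $\gamma$ is accepted. If $\psi(v,s)\le8K$, choose $s'\in\{a_v,b_v\}$ with $\psi(s,s')=\psi(s,v)+\psi(v,s')$. Both $s$ and $s'$ are within $9K$ of $a$, so acceptance forces $\gamma(s)=\psi(v,s)$. If $\psi(v,s)>8K$, then $\gamma(s)\ge\psi(v,s)-2\alpha>6K$. Hence $\min\{\gamma,6K\}=\Psi_v$.

Conversely, fix any $v$. Definition 4.1 with $u=a_v$ shows that $v$ lies on a shortest path from $a_v$ to $b_v$. The corresponding $\gamma$ equals $\psi(v,\cdot)$ at all landmarks within $10K$ of $v$, again by Definition 4.1. It is therefore accepted. So the output nodes are exactly the functions $\Psi_v$.

**Step 4.** Clearly $\|\Psi_u-\Psi_v\|_\infty\le\psi(u,v)$. If $\psi(u,v)\le10K$, the node $s$ of Definition 4.1 satisfies $\Psi_u(s)-\Psi_v(s)\ge\min\{\psi(u,v),5K\}$. Otherwise $\Psi_u(a_v)-\Psi_v(a_v)\ge5K$. Thus $v\mapsto\Psi_v$ is injective, and the distance is $1$ exactly for adjacent nodes.

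Each step enumerates tuples of bounded length from sets of size polynomial in $3^L$ and $K$, which gives the running time. ∎

*Proof of Theorem 4.2(b).* Let $\psi'$ be the distance in $G'$. Fix an address of each $s\in S$, using the trivial address for $o$, and let $E_s$ be its end set in $G'$. By Step 1, $\psi'(E_s,E_{s'})=\psi(s,s')$. For $v\in V$, put

$$Y(v)=\{y\in V(G'):\ \psi'(y,E_s)\le\psi(v,s)\text{ for } s=a_v \text{ and } s=b_v\}.$$

This set contains a node of any shortest path between $E_{a_v}$ and $E_{b_v}$, so it is nonempty. Let $u\ne v$, $x\in Y(u)$, and $y\in Y(v)$. For $s,s'$ as in Lemma B.1,

$$\psi(s,s')=\psi'(E_s,E_{s'})\le\psi(s,u)+\psi'(x,y)+\psi(v,s').$$

By (1), $\psi'(x,y)\ge\min\{\psi(u,v),2\}$.

The $n$ sets $Y(v)$ are therefore disjoint. Since $G'$ has at most $n$ nodes, they are singletons and cover $V(G')$. Identify $v$ with the element of $Y(v)$. The last inequality shows that $G'$ is a spanning subgraph of $G$.

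For $s\in S$ we have $E_s=Y(s)=\{s\}$. Hence the roots agree, and so do all distances between landmarks. By Lemma B.1, deleting any edge of $G$ increases one of these distances. Thus $G'=G$. ∎

### B.2 Proof of Theorem 4.3

We use the configuration model, in which node $v$ has $d_v$ half-edges and all half-edges are paired uniformly at random. For large $n$, the resulting multigraph is simple with probability at least a positive constant depending on $\Delta$, and conditioned on simplicity it is uniform [4, 9]. It suffices to bound failure probabilities in this model.

Throughout, $n$ is large. The positive constants $c$ and $C$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on $\Delta$. We write *w.o.p.* (with overwhelming probability) when the failure probability is $n^{-\omega(1)}$. Logarithms are natural unless marked. Set

$$\varepsilon=\frac1{1000\Delta^2},\qquad\eta=\frac1{5000\log_2\Delta},\qquad\zeta=\frac{\eta}{3\log\Delta},\qquad\sigma=\lceil\sqrt{\log n}\,\rceil.$$

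#### Breadth-first search

Fix a root, and let $V_j$ be the set of nodes at level $j$. A half-edge at $V_j$ is *down* if it is paired into $V_{j-1}$, and *free* otherwise. Let $D_j$ and $F_j$ be these two sets. A free half-edge is *flat* if it is paired within $V_j$. Write

$$t_j=|F_j|,\qquad x_j=t_j/n,\qquad f_j=\text{number of flat half-edges at }V_j.$$

Let $\mathrm{dn}(y)$ count the down half-edges of $y$. The *descendants* of $y$ are the nodes reached from it by zero or more up steps.

Stage $j$ of the search pairs the half-edges of $F_j$ one at a time. A pairing is a *collision* if it hits a node that was already reached. The number of collisions in stage $j$ is

$$\chi_j=f_j/2+\sum_{y\in V_{j+1}}(\mathrm{dn}(y)-1).$$

We have $\sum_{y\in V_{j+1}}\mathrm{dn}(y)=t_j-f_j$, and each $y$ has at least $3-\mathrm{dn}(y)$ free half-edges. Therefore

$$2t_j-4\chi_j\le t_{j+1}\le\Delta t_j.\tag{2}$$

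Let $j_1$, $\rho$, and $J$ be the first levels with $t_j\ge n^{0.05}$, $t_j\ge n^{1-\eta}$, and $t_j>\varepsilon n$, respectively. The *skeleton* is $(V_j,D_j)_{j\le J}$. It determines $t_j$, $f_j$, and $\chi_j$ for $j<J$.

**Lemma B.2.** With probability $1-O(n^{-1.6})$, the level $J$ exists and the skeleton is *typical*, meaning that:

- (T1) $\sum_{j<j_1}\chi_j\le1$, and $t_j\ge2^j$ for $j\le j_1$.
- (T2) $\chi_j\le t_j/100$ and $t_{j+1}\ge1.9\,t_j$ for $j_1\le j<J$.
- (T3) $\chi_j\le7\Delta t_jx_j$ and $f_j\asymp t_jx_j$ whenever $j<J$ and $t_j\ge n^{0.55}$.

In particular, $J=O(\log n)$ and $\sum_{j_1\le j<J}x_j\le3\varepsilon$.

*Proof.* Each of the first $n^{0.1}$ pairings collides with conditional probability $O(n^{-0.9})$. So with probability $1-O(n^{-1.6})$, at most one does. On this event, (2) and $t_0\ge3$ give $t_j\ge2^j$ by induction, because $2\cdot3\cdot2^j-4\ge2^{j+1}$. The stages before $j_1$ use at most $n^{0.05}\log_2n<n^{0.1}$ pairings, so the induction reaches $j_1$. This is (T1).

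Now let $j_1\le j<J$, and suppose that (T2) holds at the earlier levels. Fewer than $n/2$ pairings occur by the end of stage $j$. During that stage, reached nodes have at most $\Delta t_j$ unpaired half-edges. Hence $\chi_j$ is dominated by $\mathrm{Bin}(t_j,\Delta x_j)$, and Chernoff's bound gives $\chi_j\le6\Delta t_jx_j+\log^2n$ w.o.p. Together with (2) and $f_j\le2\chi_j$, this proves (T2) and the upper bounds in (T3).

Finally, each of the first $\lfloor t_j/4\rfloor$ pairings in stage $j$ is flat with conditional probability at least $x_j/(3\Delta)$. When $t_jx_j\ge n^{0.1}$, Chernoff's bound gives $f_j\ge ct_jx_j$ w.o.p. ∎

Call a node *irregular* if it has a flat half-edge or at least two down half-edges. The *cone* of $y$ consists of its descendants at levels up to $h(y)+\sigma$.

**Lemma B.3.** There is a constant $C_0$ such that, with probability $1-O(n^{-0.6})$, every root has a typical skeleton and satisfies:

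(a) If $h(y)+\sigma<\rho$, the cone of $y$ has at most $C_0$ irregular nodes.

(b) Every node has level at most $\rho+2\eta\log_2n+2$. In particular, the graph is connected.

*Proof.* All skeletons are typical with probability $1-O(n^{-0.6})$. We bound the probability that this happens and (a) or (b) fails.

(a) Fix $o$ and $y$. Run the stages before $\rho$, stopping after $n/2$ pairings; a typical skeleton never reaches this limit. In each stage, pair the half-edges of the cone first. Call a pairing *bad* if it starts in the cone and collides, or starts outside and hits the cone. Each irregular cone node other than $y$ is an endpoint of a bad pairing.

At most $\Delta^{\sigma+2}$ pairings start in the cone, and each collides with conditional probability at most $\Delta n^{-\eta}$. At most $(\sigma+1)n^{1-\eta}$ other pairings occur in the relevant stages, and each hits the cone with conditional probability at most $\Delta^{\sigma+2}/n$. These probabilities sum to at most $\lambda=n^{-\eta+o(1)}$. By the exponential moment bound, $b$ bad pairings occur with probability at most $e\lambda^b$. Take $b=\lceil4/\eta\rceil$ and $C_0=2b+1$, and sum over $o$ and $y$.

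(b) Fix $o$ and $v$, and run $r=\lceil2\eta\log_2n\rceil$ stages from $v$. Since $\Delta^{r+1}<n^{0.05}$, property (T1) for $v$ leaves at least $n^{2\eta}$ unpaired half-edges at distance $r$. If $o$ has not been reached, start the search from $o$. Each of its pairings hits one of those half-edges with probability at least $n^{2\eta}/(\Delta n)$, until the first hit. If $h(v)>\rho+r+1$, then stage $\rho$ finishes with no hit, after at least $n^{1-\eta}/2$ pairings. This has probability at most $\exp(-n^\eta/(2\Delta))$. Sum over $o$ and $v$. ∎

#### Layers and seeds

Through Lemma B.6, condition on a typical skeleton for a fixed root. For $j<J$, let $\Lambda_j$ be a set of $f_j$ abstract *slots*, grouped into pairs of *mates*. Let

$$\pi_j:F_j\longrightarrow D_{j+1}\sqcup\Lambda_j$$

be independent uniform bijections, which we call *layers*. A half-edge mapped into $D_{j+1}$ is paired with its image. Two half-edges mapped to mates are paired with each other. Every choice of layers has the given skeleton, and every compatible pairing of these half-edges arises equally often. So this construction has the correct conditional law.

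We reveal the layers through *forward queries* of $\pi_j$ and *backward queries* of $\pi_j^{-1}$. A *seed* at level $i$ is a nonempty set $\Phi\subseteq\Lambda_i$ with unrevealed preimages, together with a profile $w$. We require that, however the layers are completed, $\mathrm{End}(w)$ is the set of nodes carrying $\pi_i^{-1}(\Phi)$. A seed of size one is thus an address whose destination is still random.

A node is *touched* once one of its half-edges has appeared in a query or an answer. A pair of mates is touched once one of them has appeared in an answer or a seed. An answer *clashes* if it belongs to a node or pair that was already touched.

An *exploration* of a seed at level $i$ proceeds as follows, and it is abandoned at the first clash.

1. Query the slots of $\Phi$ backward to find nodes at level $i$.
2. If $|\Phi|=1$, follow down half-edges by backward queries to a prescribed level, possibly $i$ itself. Call this path the *spine*. Give up if one of its nodes has $\mathrm{dn}\ge2$.
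3. Query forward all remaining free half-edges of the nodes found and of their descendants, up to a prescribed layer.

A *move* $(a,j)$ extends $w$ by $i-a$ down steps, $j-a$ up steps, and one flat step. Here $a\le\min\{i,j\}$ and $j\ne i$. If $|\Phi|>1$ we require $a=i$.

Consider a completed exploration that covers levels $a$ through $j$. Let $N$ count its forward queries in layer $j$ at descendants of the level-$a$ nodes from steps 1 and 2. These queries reveal all flat half-edges available for the last step of the move. Hence the mates of the returned slots, if there are any, form a seed for the extended profile. One exploration can serve several moves.

In the *ideal* exploration, every answer is independent and uniform on the appropriate side of its layer, and every node found is treated as a new copy. We couple the two by drawing ideal answers and recording each as the real answer if it is unused. We stop at the first touched answer; used elements are always touched. If we allow at most $A_r$ queries in layer $r$, and at most $Q_r$ elements on either side of that layer are touched, then

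$$\Pr(\text{clash})\le\sum_r A_rQ_r/t_r.\tag{3}$$

This holds conditionally on all earlier explorations. A clash can spoil at most one other seed, by revealing the preimage of one of its slots. We then discard that seed.

**Lemma B.4.** Consider a move $(a,j)$ from a seed of size $z$, in an ideal exploration whose levels $r$ satisfy $r<J$ and $t_r\ge n^{0.6}$. Assume $z=1$ or $z\ge n^{0.005}$. Put $m=t_j/t_a$ and $\nu=zmx_j$. Then $\mathbb EN=O(zm)$, and there is $c_0=c_0(\Delta)>0$ such that:

(a) If $z,\nu\ge n^{0.005}$, the new seed has size $\asymp\nu$ with probability $1-O(n^{-0.005})$.

(b) If $1/\Delta\le\nu\le\Delta^2$, the move gives a seed of size one with probability at least $c_0$.

(c) If $z=1$, then $N\ge1$ with probability at least $c_0$.

*Proof.* A forward query in layer $r$ produces $\xi_r\le\Delta$ free half-edges at the next level. It finds a node $y$ with probability $\mathrm{dn}(y)/t_r$. So $\mu_r=\mathbb E\xi_r$ satisfies

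$$1.9\le\frac{t_{r+1}}{t_r}\le\mu_r\le\frac{t_{r+1}+\Delta\chi_r}{t_r}\le\frac{t_{r+1}}{t_r}\,(1+7\Delta^2x_r).$$

Let $X_r$ be the population at level $r$ grown from one half-edge at level $a$. Since $\sum x_r\le3\varepsilon$, we get $m\le\mathbb EX_j\le2m$. The variance recursion for a branching process gives

$$\frac{\operatorname{Var}X_j}{(\mathbb EX_j)^2}=\sum_{r=a}^{j-1}\frac{\operatorname{Var}\xi_r}{\mu_r^2\,\mathbb EX_r}\le3\Delta^2.$$

A backward query in layer $r$ finds a node with $\mathrm{dn}\ge2$ with probability at most $\Delta\chi_{r-1}/t_r\le7\Delta^2x_r$. These bounds sum to less than $1/2$. A node with $\mathrm{dn}=1$ has a free half-edge besides the one through which it was found.

Suppose $z\ge n^{0.005}$. Then $N$ is a sum of $z$ independent variables, each with mean $\asymp m$ and second moment $O(m^2)$. Chebyshev's inequality gives $N\asymp zm$ with probability $1-O(1/z)$.

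Suppose $z=1$. The spine is completed with probability at least $1/2$. Given the spine, $N$ is a sum of populations started from at most $\Delta$ half-edges at each level from $a$ to $\min\{i,j\}$. At least one starts at level $a$. By (T2), $\mathbb EN\le2\Delta\sum_{r=a}^jt_j/t_r=O(m)$. The Paley–Zygmund inequality gives $\Pr(N\ge m/2)\ge c$. For a sufficiently large $C$, Markov's inequality gives $\Pr(N>Cm)\le c/2$. Thus $N\asymp m$ with probability bounded below, which proves (c).

In both cases, given $N$, the size of the new seed is $\mathrm{Bin}(N,f_j/t_j)$. Here $f_j/t_j\asymp x_j$ and $f_j/t_j\le1/50$. On the events above, its mean is $\asymp\nu$. Chebyshev's inequality gives (a), and the binomial probability of exactly one success gives (b). ∎

#### Building addresses

Fix an integer $W$ with $(W-1)c_0\ge9$. Put $\theta_*=\min\{\varepsilon/\Delta,\Delta^{-3W}\}$, and let $j_*$ be the first level with $x_j>\theta_*$. Then $\rho<j_*<J$.

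A *block* is a nonempty set consisting of all free half-edges at $\mathrm{End}(w)$, where $w$ is a profile that first reaches level $j_*$ at its last step.

**Lemma B.5.** W.o.p. there are at least $cn^{1-\zeta/2}$ pairwise disjoint blocks, each of size $O(1)$ and with a profile of length $O(\log n)$.

*Proof.* We repeatedly use the following observation. From $M$ disjoint seeds we can run $\lceil M/2\rceil$ explorations, since each uses one seed and spoils at most one more. Define the *net yield* of an exploration as the number of seeds it creates minus the number it spoils. Suppose that the net yield is bounded and has conditional mean at least a constant $b>0$. By Azuma's inequality, at least $bM/4$ new seeds survive, except with probability $e^{-cM}$.

**Phase 1: many seeds.** Take the levels $i$ with $n^{0.6}\le t_i\le n^{0.601}$ in decreasing order. There are $\asymp\log n$ of them. When we reach $i$, its layer has not been queried, so $\Lambda_i$ is a seed with profile $(0,1,\dots,i,i)$. Its size is $z\asymp t_i^2/n$.

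Explore it for all moves $(i,j)$ with $n^{0.705}\le t_j\le n^{0.71}$. There are $\asymp\log n$ such moves, and

$$\nu\asymp t_it_j^2/n^2\in[n^{0.01},n^{0.021}].$$

The expected number of ideal queries in layer $r$ is $O(zt_r/t_i)=O(n^{-0.399}t_r)$. Give up if it would exceed $A_r=n^{-0.39}t_r$. By Markov's inequality, this has probability $O(n^{-0.009}\log n)$. Throughout the phase we may take $Q_r=O(n^{-0.39}t_r\log n)$, so (3) is $O(n^{-0.07}\log n)$.

By Lemma B.4(a), each exploration therefore gives seeds of size $\asymp\nu$ for all its moves, with conditional probability at least $1-n^{-0.004}$. More than half of the explorations fail with probability at most $e^{-c\log^2n}$. Only $O(\log n)$ seeds are spoiled. So w.o.p. we obtain $c\log^2n$ disjoint seeds.

**Phase 2: first addresses.** Take one of these seeds, with size $z$ and level $i$. Use the move $(i,j)$, where $j$ is least with $\nu=zt_j^2/(nt_i)\ge1$. Then $\nu\le\Delta^2$ and $t_j\asymp(nt_i/z)^{1/2}$, so $n^{0.84}\le t_j\le n^{0.86}$.

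The expected number of ideal queries is $O(1/x_j)=O(n^{0.16})$, and we give up after $n^{0.17}$. Fewer than $n^{0.33}$ elements are touched in Phases 1 and 2, and the layers now used have $t_r\ge n^{0.7}$. Thus giving up and clashing both have probability $o(1)$. Keep only new seeds of size one. By Lemma B.4(b), the mean net yield is at least $c_0-o(1)$. W.o.p. we obtain $c\log^2n$ seeds of size one.

**Phase 3: multiplication.** Set $\theta_1=n^{-0.09}$ and $\theta_{g+1}=\min\{\theta_g^{2/3},\theta_*\}$. The $g$th *window* consists of the $W$ highest levels $j<J$ with $x_j\le\theta_g$. These levels have $x_j\ge\theta_g\Delta^{-W}$. Let $a(j)$ be the first level with $x_{a(j)}\ge x_j^2$.

In round $g$, explore a seed at level $i$ for all moves $(a(j),j)$ with $j\ne i$ in the $g$th window. Again keep only new seeds of size one.

These moves are allowed because $x_i\ge\theta_g^2$, which implies $a(j)\le i$. For $g=1$, this follows from $x_i\ge n^{-0.16}$. For $g>1$, it follows from

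$$x_i\ge\theta_{g-1}\Delta^{-W}\ge\theta_{g-1}^{4/3}\ge\theta_g^2.$$

Each move has $\nu=x_j^2/x_{a(j)}\in[1/\Delta,1]$. By Lemma B.4(b) and linearity of expectation, the ideal exploration creates at least $(W-1)c_0\ge9$ seeds on average. It never creates more than $W$.

Provided that the coupling fails with probability $o(1)$, the mean net yield is at least $8$, and the number of seeds doubles w.o.p. We retain exactly twice as many seeds in each round, and stop when there are at least $n^{1-\zeta/2}$. It remains to check the coupling in two regimes.

- For the first $O(\log\log n)$ rounds, until $\theta_{g-1}=\theta_*$, there are polylogarithmically many seeds. An ideal exploration makes $O(1/\theta_g+\log n)=O(n^{0.09})$ queries on average, in layers with $t_r\ge n^{0.8}$. The cap and the estimates of Phase 2 apply.
- Afterwards, each exploration spans $O(1)$ levels, all with $t_r\asymp n$, and makes $O(1)$ queries. Only $O(n^{1-\zeta/2})$ elements are ever touched. So (3) is $o(1)$.

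Round $g$ adds $O(\log(1/\theta_g))$ steps to a profile. These amounts decrease geometrically until they become constant, and there are $O(\log n)$ rounds. All profiles thus have length $O(\log n)$.

**Phase 4: blocks.** Explore the final seeds upward from their own levels, stopping just before querying layer $j_*$. By Lemma B.4(c) and (3), with conditional probability at least $c_0-o(1)$ there is no clash and the descendants at level $j_*$ have a free half-edge. Their free half-edges then form a block of size $O(1)$. Blocks found without clashes are disjoint. Azuma's inequality completes the proof. ∎

The *private descendants* of $u$ are defined recursively. They are $u$ itself and every node whose only down half-edge leads to a private descendant of $u$. Descending from any of them to level $h(u)$ must end at $u$. Let $P_j(u)$ be the set of free half-edges of the private descendants at level $j$.

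**Lemma B.6.** For a suitable $L=O(\log n)$, w.o.p. every node $u$ with $|P_j(u)|\ge\log^2n$ for some $j\le\rho$ is a landmark.

*Proof.* The set $P_j(u)$ depends only on layers below $j$. Suppose that $j<j_*$ and $|P_j(u)|\ge\log^2n$. All but at most $2\chi_j$ elements of $D_{j+1}\sqcup\Lambda_j$ are the only down half-edge of their node. By (T1) and (T2), $2\chi_j\le t_j/10$.

Hoeffding's inequality for sampling without replacement shows that, w.o.p., at least three quarters of $P_j(u)$ are mapped to such elements. Each contributes at least two half-edges to $P_{j+1}(u)$. So $|P_{j+1}(u)|\ge1.5\,|P_j(u)|$. Take a union bound over $u$ and $j$. Since $j_*-\rho\ge\eta\log_\Delta n-O(1)$, w.o.p. every $u$ in the statement has $|P_{j_*}(u)|\ge n^\zeta$.

This event and the event of Lemma B.5 depend only on layers below $j_*$. Condition on those layers, with both events holding. The layer $\pi_{j_*}$ remains uniform.

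Fix $u$ and choose $P\subseteq P_{j_*}(u)$ of size $\lceil n^\zeta\rceil$. At most $|P|$ blocks meet $P$. Select $M\asymp n^{1-\zeta/2}$ of the others and query their half-edges, block by block.

Only $o(n)$ elements are used, and $c\le f_{j_*}/t_{j_*}\le1/50$. So each block returns exactly one slot, from an untouched pair, with conditional probability at least $c$. It hits a touched pair with conditional probability $o(1)$, and then affects only $O(1)$ earlier blocks. By Azuma's inequality, w.o.p. at least $cM$ blocks finish with exactly one returned slot whose mate is unrevealed.

The preimages of these mates form a uniformly random subset of the unqueried half-edges, and all of $P$ is unqueried. They miss $P$ with probability at most

$$(1-|P|/n)^{cM}\le\exp(-cn^{\zeta/2}).$$

If one lands in $P$, extend the profile of its block by one flat step. The result is an address of a private descendant of $u$. Appending $j_*-h(u)$ down steps gives an address of $u$. A union bound over $u$ finishes the proof. ∎

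#### Completing the proof

*Proof of Theorem 4.3.* With probability $1-O(n^{-0.6})$, the conclusions of Lemmas B.3 and B.6 hold for all roots. Assume this, and assume that the graph is simple. Since $\Delta^{30K+1}<n^{0.05}$, property (T1) shows that every ball of radius $30K$ induces a graph with at most one cycle. Fix a root.

**Claim.** Every directed edge begins a non-backtracking walk of length at most $K-1$ that ends at a landmark.

Let $\sigma_0=\lceil2\log_2\log n\rceil$ and $\rho_0=\rho-\sigma-1$. Call $u$ *clean* if it has no irregular descendant at levels up to $h(u)+\sigma_0$. A clean node has $|P_{h(u)+\sigma_0}(u)|\ge2^{\sigma_0}\ge\log^2n$. By Lemma B.6, clean nodes at levels up to $\rho_0$ are landmarks. By Lemma B.3(b),

$$\tau:=\max_vh(v)-\rho_0\le2\eta\log_2n+\sigma+3.$$

Suppose first that the given edge goes up to a node $u$.

- If $h(u)\le\rho_0$ and $u$ is clean, we are done.
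- If $h(u)\le\rho_0$ and $u$ is not clean, climb at most $\sigma_0$ steps to an irregular node. Leave it by a flat or down edge other than the edge of arrival.
- If $h(u)>\rho_0$, continue without backtracking. Within $\tau$ steps, some step is not up.

We may therefore assume that the last step taken is flat or down. Now descend, which never backtracks. After at most $\tau$ steps the level is at most $\rho_0$. Descend $\sigma$ further steps. If we meet the root, we have found a landmark.

Otherwise we reach a node $y$ with $h(y)+\sigma\le\rho_0$. Its cone has at most $C_0$ irregular nodes. Since $\sigma/\sigma_0\to\infty$, some $\sigma_0+1$ consecutive levels of the cone have none. The node of our descent on the lowest of these levels is clean, so it is a landmark. The total length is at most

$$2\tau+\sigma+\sigma_0+2\le4\eta\log_2n+O(\sigma)\le K-1.$$

This proves the claim.

Now fix $v$, and let $B$ be the graph induced by its ball of radius $30K$. Call a directed edge *pendant* if it is a bridge of $B$ and the side it enters is a tree. A non-backtracking walk in $B$ that begins with a pendant edge stays on that side.

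If $v$ is not on a cycle of $B$, at least two of its edges are pendant. Apply the claim to both. If $v$ is on the cycle, let $v'$ be a neighbor on the cycle. Each of $v$ and $v'$ has a pendant edge, because degrees are at least three. Apply the claim to these two edges. In either case we obtain landmarks $a_v,b_v$ within distance $K$ of $v$ that lie in different components of $B-v$.

Let $u\ne v$ satisfy $\psi(u,v)\le10K$. Some $s\in\{a_v,b_v\}$ lies outside the component of $u$. Every shortest path from $u$ to $s$ has length at most $11K$, so it stays in $B$ and must pass through $v$. The case $u=v$ is trivial. Hence the landmarks are $K$-flanking. ∎

### B.3 Proofs of Theorem 4.4 and Corollary 4.5

*Proof of Theorem 4.4.* Assume the event of Theorem 4.3 and set $\ell=4L$. Part (a) is Theorem 4.2(b).

Each transition of the walk has probability at least

$$b_0=\frac{\min\{1,1/p,1/q\}}{\Delta\max\{1,1/p,1/q\}}.$$

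There are at most $3^\ell$ profiles of length $\ell$, and each has probability at least $b_0^\ell$. With $k=\lceil b_0^{-\ell}(\ell\log3+\log n)\rceil=n^{O(1)}$ walks, all of them appear with probability at least $1-1/n$. Their prefixes form $\mathcal L_\ell(G,o)$. Theorem 4.2(a) gives (b).

For (c), take an edge $uv$ of the reconstructed graph and landmarks $s,s'$ as in Lemma B.1. Concatenate an address of $s$, the levels along a shortest path from $s$ to $s'$, and a reversed address of $s'$. This profile has length at most $4L$, so it is a prefix of a sampled profile. The corresponding walk passes from $u$ to $v$ at a known step, where the features of $u$, $v$, and $uv$ can be read. ∎

*Proof of Corollary 4.5.* The kernel is the inner product of the indicator vectors of two profile sets. Each set is computed by propagating end sets along fewer than $3^{\ell+1}=n^{O(1)}$ candidate sequences. Separation is Theorem 4.4(a). ∎

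## C Cost analysis

The walk length in Theorem 4.4 has the optimal order, and the number of walks cannot be subpolynomial at that length.

**Proposition C.1.** Suppose that a decoder recovers the isomorphism class of $G$ with probability at least $1/2$ from the profiles of $k$ walks of length $\ell$ started at node $1$. Then $k\ell=\Omega(n\log n)$ and $\ell\ge\log_\Delta n-O(1)$.

*Proof.* The configuration model shows that there are at least

$$c\,\frac{(\sum_i d_i-1)!!}{\prod_i d_i!}\ge\exp\!\big(\tfrac32n\log n-O(n)\big)$$

simple graphs with the given degrees. Each isomorphism class contains at most $n!$ of them, so it has probability at most $\exp(-\frac12n\log n+O(n))$. If the decoder's output law depends on $G$ only through a variable with $T$ possible values, its success probability is at most $T$ times this bound. Hence $\log T=\Omega(n\log n)$.

The observed profiles take at most $3^{k\ell}$ values, which gives the first claim. Their law depends only on the isomorphism class of the rooted ball of radius $\ell$. This ball has at most $m=\Delta^{\ell+1}$ nodes, so there are at most $m(m+1)^{\Delta m}$ such classes. Thus $m=\Omega(n)$, which gives the second claim. ∎
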